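# A Counterexample to the Hirsch Bound for Local Pivots in LP and Oriented Matroids

Claude

*Autonomous unpublished manuscript*

Call a pivot *local* if it moves to an adjacent vertex of the arrangement of constraint hyperplanes, whether or not that vertex is feasible or improving. For every $d\ge 63$ we construct a fully nondegenerate LP with $d$ variables and $2d$ constraints, and a feasible basis from which the optimal basis can be reached by $d$ admissible pivots, but not by fewer than $d+\lfloor (d+21)/42\rfloor$ local pivots. The lower bound also holds for paths through infinity. It disproves the conjecture that the cocircuit graph of an oriented matroid of rank $r$ on $n$ elements has diameter at most $n-r+2$. The counterexamples are uniform and realizable, and they exceed the conjectured bound by an amount linear in $\min\{r,n-r\}$. The smallest has rank 64 and 126 elements.

*Key words:* pivot algorithms, hyperplane arrangements, oriented matroids, cocircuit graphs, Hirsch bound.

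## 1. INTRODUCTION

We study the linear programming (LP) problem

$$\text{maximize } c^Tx \quad\text{subject to}\quad Ax\le b,$$

with $d$ variables and $m$ constraints. From a feasible basis of a nondegenerate LP, a simplex pivot obeys two restrictions. It is *admissible*, which is a sign condition on the dictionary. It is also *local*: by the ratio test, it stops at the first hyperplane in its way. How much does each restriction cost?

**Question 1:** How short can a pivot sequence to the optimal basis be, if locality is dropped?

Fukuda, Lüthi and Namiki (1997) gave the best possible answer. If an LP has an optimal solution and is fully (that is, primal and dual) nondegenerate, then any basis $B$ is joined to the optimal basis $B^*$ by $|B^*\setminus B|$ admissible pivots. Fukuda and Terlaky (2000) obtained a linear bound without nondegeneracy. These pivots may jump over many hyperplanes. We consider the opposite relaxation.

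**Question 2:** How short can the sequence be, if locality is kept but the sign condition and feasibility are dropped?

If feasibility is kept, the Hirsch bound $m-d$ can fail even for bounded feasible regions (Santos, 2012). Without feasibility, a path may use the whole arrangement of hyperplanes. If it may also pass through infinity, it is a path in the *cocircuit graph* of an oriented matroid of rank $r=d+1$ on $n=m$ elements. A long-standing conjecture asserts that this freedom restores the Hirsch bound up to one step. In other words, it predicts an affirmative answer to the following.

**Question 3:** Is the diameter of the cocircuit graph of every oriented matroid of rank $r$ on $n$ elements at most $n-r+2$?

The bound holds in rank three (see Babson, Finschi and Fukuda, 2001). The closest earlier work is by Adler, De Loera, Klee and Zhang (2021), who present the conjecture as the oldest open problem on these diameters. They reduce it to uniform oriented matroids, verify it for few elements and for small corank, and discuss its relation to the Hirsch conjecture. The general upper bounds, due to them and to Finschi (2001), are quadratic.

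We answer Question 3 negatively, with a linear excess. Our starting point is the 20-dimensional non-Hirsch spindle of Matschke, Santos and Weibel (2015). That polytope alone gives no contradiction, since its length 21 equals $n-r+2$. Products of many copies have a larger excess. However, their arrangements are very degenerate at infinity, and one excursion there might serve as a shortcut for all the factors at once. The new ingredient is a system of additional constraints, called *guards*. They make every such excursion expensive without reducing the excess.

Section 2 contains the definitions and the main results. The construction and the proofs are in Section 3.

## 2. MAIN RESULTS

### 2.1. Arrangement notation

An *arrangement* is a list of $m>d$ affine functions on $\mathbb R^d$. We homogenize each function $b_i-A_ix$ to the linear form $b_ix_0-A_ix$. Central projection identifies $\mathbb R^d$ with the open hemisphere $x_0>0$ of the unit sphere $S^d$, and it preserves the signs of the functions.

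The arrangement is in *general position* if any $d+1$ of the forms are linearly independent. A *vertex* is then a point of $S^d$ at which $d$ forms vanish. These functions are *tight* at the vertex, and no others vanish there. Any $d-1$ forms vanish on a great circle, which the vertices cut into arcs called *edges*. The vertices and edges form the *graph of the arrangement*. This is the cocircuit graph of the uniform oriented matroid represented by the forms (see Björner *et al.*, 1993).

All signs are constant in the interior of an edge. When a path traverses an edge, exactly one function is nonzero in the interior and zero at the final vertex. We say that this step *hits* that function.

Fix two vertices $s$ and $t$, and a path from $s$ to $t$.

- A function $f$ is *due* if $f(s)\ne0$ and $f(s)f(t)\le0$.
- A hit is *extra* unless it is the first hit of a due function.
- A function $f$ has a *wrong sign* at a point $z$ if $f(z)\neq0$ and the sign of $f(z)$ differs from the signs of both $f(s)$ and $f(t)$.

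**Lemma 1.** *For every path from $s$ to $t$ in an arrangement in general position, the following statements hold.*

*(a) The length of the path is the number of due functions plus the number of extra hits.*

*(b) A function that has a wrong sign at some point of the path receives an extra hit.*

*Proof.* A function is hit whenever its value along the path becomes zero after being nonzero. Hence every due function is hit. Since each step makes one hit, (a) follows.

Suppose that $f$ has a wrong sign at $z$. Then $f$ is hit after $z$. If $f(s)=0$, then $f$ is not due and this hit is extra. Otherwise $f(s)$ and $f(z)$ have opposite signs, so $f$ is also hit before $z$, and the later hit is extra. ∎

Counting sign changes in this way is standard; compare Adler *et al.* (2021).

### 2.2. Linear programming case

A basis of the LP is specified by $d$ tight constraints with linearly independent normals, and a pivot exchanges one of them. The pivot is *local* if no constraint changes sign in the interior of the segment joining the two basic solutions. In general position, a sequence of local pivots is a path in the graph of the arrangement.

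Our result on Question 2 is the following.

**Theorem 2.** *For every $d\ge63$ there is a fully nondegenerate LP with rational data, $d$ variables, $2d$ constraints and a bounded feasible region, together with a feasible basis $B$, such that:*

*(a) the optimal basis can be reached from $B$ by $d$ admissible pivots;*

*(b) every sequence of local pivots from $B$ to the optimal basis has length at least $d+\lfloor(d+21)/42\rfloor$.*

We derive it from a theorem on arrangements.

### 2.3. Oriented matroid case

**Theorem 3.** *Let $k\ge2$ be an integer and put $D=42k-21$. Suppose that either $(d,m)=(D,2D)$, or $d>D$ and $m-d\ge D$. Then there is a rational arrangement of $m$ functions on $\mathbb R^d$, in general position, with two vertices $s,t$ such that:*

*(a) exactly $m-d$ functions are due;*

*(b) on every path from $s$ to $t$, at least $k$ distinct functions receive extra hits.*

*In particular, the distance from $s$ to $t$ is at least $m-d+k$.*

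With $n=m$ and $r=d+1$, this distance is at least $(n-r+2)+(k-1)$. Taking $k=2$, and then $k$ as large as possible, we obtain the answer to Question 3.

**Corollary 4.** *There is a realizable uniform oriented matroid of rank 64 on 126 elements whose cocircuit graph has diameter at least $65$, whereas $n-r+2=64$. For all $r\ge65$ and $n\ge r+62$, there is one of rank $r$ on $n$ elements whose cocircuit graph has diameter at least*

$$n-r+1+\left\lfloor\frac{\min\{r+19,\;n-r+22\}}{42}\right\rfloor\;>\;n-r+2 .$$

## 3. GUARDED PRODUCTS AND THEIR PERTURBATION

### 3.1. Two known ingredients

A *spindle* is a polytope with two distinguished vertices $u,v$ such that each facet contains exactly one of them. Its *length* is the distance from $u$ to $v$ in its graph. We use two published results.

- There is a 5-dimensional spindle with 25 facets and length 6 (Matschke, Santos and Weibel, 2015).
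- If there is an $e$-dimensional spindle with $N$ facets and length $l$, then there is an $(N-e)$-dimensional spindle with $2N-2e$ facets and length at least $l+N-2e$. This is the strong $d$-step theorem of Santos (2012).

**Proposition 5.** *There is a spindle*

$$S=\{x\in\mathbb R^{20}:\varphi_1(x)\ge0,\dots,\varphi_{40}(x)\ge0\}$$

*of length at least 21, defined by rational affine functions, such that any 20 of the functions have linearly independent linear parts and no 21 have a common zero.*

*Proof.* The two results give a 20-dimensional spindle with 40 facets and length at least 21. Each of $u,v$ lies on exactly 20 facets, so the spindle property survives small perturbations.

First perturb the constant terms to make the polytope simple. As this perturbation tends to zero, vertices tend to vertices, and edges tend to edges or vertices. So a sufficiently small perturbation does not decrease the length. The combinatorial type of a simple polytope is unchanged by any further small perturbation, and a generic rational one gives the remaining properties. ∎

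The second ingredient is a lemma of Gale (1956). We include the usual proof.

**Lemma 6.** *Let $q$ be a nonzero real polynomial of degree less than $p$. Then $(-1)^jq(j)>0$ for at least $k$ of the indices $j=1,\dots,p+2k-1$.*

*Proof.* Suppose that there are at most $k-1$ such indices. Delete them from the list one at a time, each together with one of its current neighbours. The remaining indices still alternate in parity, and there are at least $p+1$ of them. Let $j_0<\dots<j_p$ be the first $p+1$. Since $\deg q<p$,

$$\sum_{i=0}^{p}\frac{q(j_i)}{\prod_{h\ne i}(j_i-j_h)}=0 .$$

The denominators alternate in sign, and $(-1)^{j_i}q(j_i)\le0$ for all $i$. Thus no two terms have opposite signs, and all of them vanish. Then $q$ has $p+1$ roots, a contradiction. ∎

### 3.2. The construction

Let $k,D,d,m$ be as in Theorem 3, and put

$$p=20(k-1),\qquad g=p+2k-1=22k-21 .$$

Then $20k+g=D$. We divide the coordinates of $z\in\mathbb R^d$ into *blocks* of three kinds, and assign functions to each block.

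1. There are $k$ *spindle blocks* $x_i\in\mathbb R^{20}$, each with the functions $\varphi_1(x_i),\dots,\varphi_{40}(x_i)$.

2. There are $g$ *guard blocks* $y_j\in\mathbb R$, each with the two functions
$$y_j\qquad\text{and}\qquad \beta_j-y_j-\ell_j(z)/R. \tag{1}$$
Here $R$ is a large integer. The linear forms $\ell_j$ and the numbers $\beta_j$ are chosen below, independently of $R$.

3. There are $d-D$ *padding blocks* $w_i\in\mathbb R$. The $i$th has the function $w_i$ and the functions $h-w_i$ for $1\le h\le p_i$. The integers $p_i\ge0$ have sum $m-d-D$. When $m=2d$, we take all $p_i=1$.

The number of functions is $2D+(d-D)+(m-d-D)=m$.

*Choice of the forms $\ell_j$.* Let $V$ be a rational $p\times d$ Vandermonde matrix with distinct nodes, so that any $p$ of its columns are linearly independent. Let $q_z$ be the polynomial with coefficient vector $Vz$, and define

$$\ell_j(z)=(-1)^jq_z(j),\qquad j=1,\dots,g .$$

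Call $z$ *sparse* if its nonzero coordinates lie in at most $k-1$ blocks. A nonzero sparse vector has at most $p$ nonzero coordinates, so $q_z\ne0$. By Lemma 6, the $k$th largest of the numbers $\ell_j(z)$ is then positive. This quantity is continuous in $z$, and the sparse unit vectors form a compact set. Hence there is $K>0$ such that

$$z\text{ sparse and }\|z\|=K\quad\Longrightarrow\quad \ell_j(z)>2\text{ for at least }k\text{ indices }j. \tag{2}$$

*Choice of the numbers $\beta_j$.* Call a linear subspace $Z\subseteq\mathbb R^d$ *special* if it is defined by setting to zero the linear parts of some spindle functions and some of the coordinates $y_j,w_i$. There are finitely many special subspaces. If $|J|>\dim Z$, the image of $Z$ under $(\ell_j)_{j\in J}$ is a proper subspace of $\mathbb R^J$. We can therefore choose rational $\beta_1,\dots,\beta_g\in(1,2)$ such that

$$Z\text{ special and }z\in Z\quad\Longrightarrow\quad \bigl|\{j:\ell_j(z)=\beta_j\}\bigr|\le\dim Z. \tag{3}$$

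*Perturbation.* For each $R$, change every coefficient of every function by at most $R^{-2}$, so as to obtain a rational arrangement $\mathcal A_R$ in general position. On the ball

$$\Omega_R=\{z\in\mathbb R^d:\|z\|\le KR\},$$

this changes each function by $O(1/R)$. All implied constants are independent of $R$.

As $R\to\infty$, the coefficients of $\mathcal A_R$ converge to those of a product arrangement, in which the term $\ell_j(z)/R$ is absent from (1). Consider the two points

$$x_i=u,\ \ y_j=0,\ \ w_i=0\qquad\text{and}\qquad x_i=v,\ \ y_j=\beta_j,\ \ w_i=p_i .$$

At each of them exactly $d$ functions of the limit arrangement vanish, and these have independent linear parts. For large $R$, the corresponding functions of $\mathcal A_R$ therefore define nearby vertices $s$ and $t$ with the same sign patterns.

There are 20 due functions in each spindle block, one in each guard block, and $p_i$ in the $i$th padding block. Their total is $m-d$. All spindle and guard functions are nonnegative at both $s$ and $t$, so for these functions a negative value is a wrong sign.

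### 3.3. Proofs of the theorems

The first lemma shows that distant excursions are expensive.

**Lemma 7.** *For all sufficiently large $R$, at every boundary point of $\Omega_R$ at least $k$ blocks contain a function with a wrong sign.*

*Proof.* Suppose that the statement fails at points $z_R$ for infinitely many $R$. Passing to a subsequence, assume that $z_R/R\to\zeta$, where $\|\zeta\|=K$.

We first show that every block in which $\zeta$ is nonzero has a wrong sign at $z_R$, for large $R$.

- In a spindle block, the boundedness of $S$ gives a function whose linear part is negative on $\zeta$. Its value at $z_R$ tends to $-\infty$.
- In a guard block, $y_j\to\pm\infty$ while $\ell_j(z_R)/R$ stays bounded. So one of the functions (1) tends to $-\infty$.
- In a padding block, $w_i\to\pm\infty$. If $w_i\to-\infty$ or $p_i=0$, the function $w_i$ has a wrong sign. Otherwise $p_i-w_i$ has a wrong sign.

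It follows that $\zeta$ is sparse. By (2), $\ell_j(\zeta)>2$ for at least $k$ indices $j$. For each such $j$, the sum of the two functions of the $j$th guard block at $z_R$ tends to $\beta_j-\ell_j(\zeta)<0$. Thus at least $k$ guard blocks contain a negative function for large $R$, a contradiction. ∎

The guards couple the blocks, so they could conceivably create vertices lying over the interior of a face of $S$. The second lemma excludes this inside $\Omega_R$.

**Lemma 8.** *For all sufficiently large $R$ the following holds. Let $z\in\Omega_R$ be a vertex of $\mathcal A_R$ at which all functions of some spindle block are nonnegative. Then exactly 20 functions of that block are tight at $z$, and the corresponding facets of $S$ meet in a vertex of $S$.*

*Proof.* Suppose that the statement fails at vertices $z_R$ for infinitely many $R$. Passing to a subsequence, assume that the block in question is always the first, that the set of tight functions is always the same, and that $z_R/R\to\zeta$.

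No 21 of the $\varphi_h$ have a common zero, so the largest of their absolute values is bounded away from zero on $\mathbb R^{20}$. Since the perturbation is $O(1/R)$ on $\Omega_R$, each spindle block has at most 20 tight functions. Similarly, each padding block has at most one.

Define the *deficiency* of a spindle block to be 20 minus its number of tight functions. The deficiency of a guard or padding block is 1 if it has no tight function, and 0 otherwise. Let $\delta$ be the sum of all deficiencies, and let $\delta_1\ge0$ be the deficiency of the first block. Let $J$ be the set of guard blocks with two tight functions. The total number of tight functions is $d-\delta+|J|$. It also equals $d$, so

$$|J|=\delta. \tag{4}$$

Let $Z$ be the subspace defined by the following equations:

- $x_1=0$;
- the linear part of each tight function in the other spindle blocks is zero;
- the coordinate of each guard or padding block having a tight function is zero.

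By Proposition 5, $Z$ is special and $\dim Z=\delta-\delta_1$.

We claim that $\zeta\in Z$. At $z_R$ we have $\varphi_h(x_1)\ge-O(1/R)$ for every $h$. As $S$ is bounded, $x_1$ stays bounded. The linear part of a tight spindle function also stays bounded. So does the coordinate of a guard or padding block with a tight function, because $\ell_j(z_R)/R$ is bounded. Dividing by $R$ proves the claim.

For $j\in J$, adding the two tight functions gives $\beta_j-\ell_j(z_R/R)=O(1/R)$. Hence $\ell_j(\zeta)=\beta_j$. By (3) and (4),

$$\delta=|J|\le\dim Z=\delta-\delta_1 .$$

Therefore $\delta_1=0$, and the first block has exactly 20 tight functions. Its coordinates $x_1$ converge to the common zero of the corresponding $\varphi_h$. This point lies in $S$, so it is a vertex of $S$. This contradicts the choice of $z_R$. ∎

*Proof of Theorem 3.* Take $R$ so large that Lemmas 7 and 8 hold and that $s,t$ lie in $\Omega_R$ with the sign patterns described above. We have already verified (a). For (b), consider any path from $s$ to $t$ on the sphere.

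If the path leaves $\Omega_R$, it passes through a boundary point of $\Omega_R$. By Lemmas 7 and 1(b), functions in at least $k$ different blocks receive extra hits.

Suppose instead that the path stays in $\Omega_R$. We show that each of the $k$ spindle blocks receives an extra hit. Assume that one of them does not. By Lemma 1(b), its functions are nonnegative along the whole path. By Lemma 8, its tight functions at each vertex of the path determine a vertex of $S$. The first of these vertices is $u$ and the last is $v$.

A step of the path exchanges a single tight function. So two consecutive vertices of $S$ are either equal, or they share 19 facets and are adjacent. In the latter case the step hits a function of the block. The block has 20 due functions and no extra hit, so it is hit exactly 20 times. We obtain a walk from $u$ to $v$ in the graph of $S$ of length at most 20, contrary to Proposition 5.

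This proves (b). The distance bound follows from Lemma 1(a). ∎

*Proof of Theorem 2.* Use the construction with $m=2d$ and $k=\lfloor(d+21)/42\rfloor$, and require all functions to be nonnegative. In the limit arrangement, the feasible region is the product of $k$ copies of $S$ with a box. This is a simple polytope. So for large $R$ the feasible region of $\mathcal A_R$ is a polytope of the same combinatorial type, and $s,t$ are two of its vertices with no common facet.

Choose a rational objective that is maximized at $t$ and does not lie in the span of any $d-1$ constraint normals. Together with general position, this makes the LP fully nondegenerate. Let $B$ and $B^*$ be the bases of $s$ and $t$. Then $|B^*\setminus B|=d$, and (a) follows from the theorem of Fukuda, Lüthi and Namiki (1997, Theorem 5) quoted in the introduction. Statement (b) follows from Theorem 3. ∎

## 4. CONCLUDING REMARKS

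The two relaxations of the simplex pivot behave differently. For fully nondegenerate LPs, dropping locality always permits a sequence of the minimum conceivable length. Dropping the sign condition and feasibility does not restore the Hirsch bound, even up to an additive constant.

The excess we obtain is small: for $m=2d$, the ratio of our lower bound to the Hirsch bound tends to $43/42$. The same proof turns any $e$-dimensional spindle with $2e$ facets and length greater than $e$ into the ratio $1+1/(2e+2)$, so a smaller spindle would improve the constant.

We have not proved a superlinear lower bound for cocircuit graphs, and we leave open whether their diameter is $O(n)$. Our construction also does not decide Question 3 in ranks 4 to 63. Finally, the results concern the existence of pivot sequences. They do not settle the problem, posed by Fukuda, Lüthi and Namiki, of designing a strongly polynomial admissible pivot algorithm.
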